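# Hölder Error Bounds of Denominator-Free Order for Polynomial Programs with Rational Exponents over Boxes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sherali's branch-and-bound method for polynomial programs with rational exponents uses relaxations whose size does not depend on the denominators of the exponents. We ask whether the denominators reappear in its order of convergence, and show that this order can be bounded without them. The main result is a Hölder error bound for feasible systems with nonnegative real exponents on a compact box in the nonnegative orthant. It needs no constraint qualification and holds where variables vanish. With distance measured in suitable powers of the variables, its order is at most $2^{O(nk^2)}R$. Here $n$ and $k$ count variables and monomials, and $R$ is the product, over the variables with zero lower bound, of the ratio of the largest to the smallest positive exponent. Linear dependence on $R$ is best possible. We deduce rates for the lower bounds and relaxation solutions under all three of Sherali's branching rules. For two of these rules, with the basic relaxation, the worst-case order is determined up to a factor depending on $n$ and $k$. The multiplicative constants in these estimates depend on the problem data.

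**Key words:** Polynomial programs, Rational exponents, Error bounds, Łojasiewicz inequality, Fewnomials, Reformulation-Linearization Technique (RLT).

## 1. Introduction

We study the following class of problems, treated by Sherali (1998).

$$\textbf{PP}(\Omega):\quad \text{Minimize}\quad \phi_0(x)\quad\text{subject to}\quad \phi_i(x)\le\beta_i,\ \ i=1,\dots,m,\quad x\in\Omega. \tag{1a}$$

Here $\Omega=\prod_{j=1}^n[\ell_j,u_j]$ with $0\le \ell_j<u_j<\infty$, and

$$\phi_i(x)=\sum_{t=1}^k\alpha_{it}x^{\gamma_t},\qquad x^{\gamma_t}=\prod_{j:\,\gamma_{tj}>0}x_j^{\gamma_{tj}}. \tag{1b}$$

The coefficients have arbitrary signs, and the vectors $\gamma_t$ are nonnegative and nonzero. Sherali takes them to be rational, but we allow real values. We assume that every variable occurs, and write $a_j$ and $b_j$ for the smallest and largest positive exponents of $x_j$. The monomials $x_j^{a_j}$ are included in the list, with zero coefficients if necessary, so that $k\ge n$. Put

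$$\rho_j=b_j/a_j,\quad N_0=\{j:\ell_j=0\},\quad n_0=|N_0|,\quad R=\prod_{j\in N_0}\rho_j,\quad a=\min\{1,a_1,\dots,a_n\}. \tag{2}$$

If the exponents have a common denominator $q$, the substitution $x_j=y_j^q$ turns (1) into an ordinary polynomial program. For the pipe flow exponent $1.852=463/250$, this produces a term of degree 463. Sherali avoids the substitution. He bounds fractional powers by chords and tangents and then applies the RLT of Sherali and Tuncbilek (1992), so that $q$ has no effect on the size of the linear programs. He proves convergence for three branching rules, with zero lower bounds expressly allowed, but gives no rate.

This leaves open whether $q$ has been removed or has only moved into the order of convergence. The relaxations produce nearly feasible points, so the answer depends on how far such a point can be from the feasible set $S$. Define

$$r(x)=\Big(\sum_{i=1}^m\max\{0,\phi_i(x)-\beta_i\}^2\Big)^{1/2},\qquad d(x,x')=\max_j\big|x_j^{a_j}-(x_j')^{a_j}\big|.$$

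An *error bound of order* $\kappa$ is an inequality

$$d(x,S)^\kappa\le C\,r(x)\quad\forall x\in\Omega. \tag{3}$$

Both $d$ and $R$ are unchanged by power substitutions, and every $\phi_i$ is Lipschitz with respect to $d$. On $\Omega$, the Euclidean distance is at most a constant times $d^{1/\max\{1,a_1,\dots,a_n\}}$.

For polynomials of degree $D$, explicit orders are known from the work of Kollár (1999), Kurdyka and Spodzieja (2014), Li et al. (2015), and Basu and Mohammad-Nezhad (2024). The last of these obtain $D^{O(n^2)}$ for any number of constraints, and $(8D)^{2(n+7)}$ when $S$ is finite. No bound in terms of $D$ and $n$ alone can be smaller than $D^n$. After the substitution $x_j=y_j^q$, any such bound therefore grows at least like $q^n$.

Gabrielov (1995) obtained Łojasiewicz exponents for Pfaffian functions. For sparse polynomials these depend on the number of monomials and not on the degrees, but they apply only away from the coordinate hyperplanes. Near the boundary of the domain, the general Pfaffian inequality involves iterated exponentials (see Gabrielov and Vorobjov, 2004). The results of Miller (1994) give (3) for each choice of real exponents, without an estimate of $\kappa$. In a convex setting, Lin et al. (2024) found tight error bounds for affine slices of generalized power cones. We know of no earlier bound for general systems of the form (1) that is independent of $q$ and allows variables to vanish.

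We prove that (3) holds for every feasible problem (1) with

$$\kappa=K^{n_0+1}R,\qquad\text{where}\quad K=60B,\quad B=4^{k^2}(2k+16)^{6k+2}. \tag{4}$$

The exponents enter only through $R$, and this dependence is sharp. Two closely related statements are false. The exponent in the Łojasiewicz *gradient* inequality for $r^2$, from which error bounds are usually derived, can depend on $q$. So can the order of the error bound for the optimal set when the variables are required to be positive, as in geometric programming.

The factor $K$ is very large, and we do not estimate $C$. For a particular problem with small $q$, the degree bounds may well be better. The gain is uniformity over all denominators, and over irrational exponents.

Section 2 proves the error bound. Section 3 shows that on a feasible problem, Sherali's method brings its lower bound within $\varepsilon$ of the optimal value after $O(\varepsilon^{-2n\kappa/a})$ partitions. Section 4 gives lower bounds and the two counterexamples just mentioned, and Section 5 lists open questions. Throughout, $c$ and $C$ denote positive constants that depend only on the problem data and may change from line to line.

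## 2. An error bound that is valid where variables vanish

We use two published results.

**(F1)** (Khovanskii, 1991, Section 1.4; restated in Friedland and Yomdin, 2013, Theorem 3.3.) Consider $N$ real equations in $y\in\mathbb R^N$. Suppose that the $i$th is a polynomial of degree $D_i$ in $y$, in $k$ functions $\exp\langle v_t,y\rangle$, and in $p$ pairs $\sin\langle w_s,y\rangle$, $\cos\langle w_s,y\rangle$. Then the number of solutions with nonsingular Jacobian in the region $|\langle w_s,y\rangle|<\pi/2$, $s=1,\dots,p$, is at most

$$D_1\cdots D_N\Big(\sum_iD_i+p+1\Big)^{p+k}\,2^{\,p+(p+k)(p+k-1)/2}.$$

**(F2)** (Miller, 1994; see also van den Dries and Miller, 1996.) The real field expanded by the restricted analytic functions and all real power functions is o-minimal. In particular, a definable family of nonempty sets has a definable selection. For small $\tau>0$, a definable function $f(\tau)$ is either identically zero or of the form

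$$f(\tau)=\tau^{r_0}P(\tau^{r_1},\dots,\tau^{r_l}),$$

where $r_0\in\mathbb R$, $r_1,\dots,r_l>0$, and $P$ is a convergent real power series with $P(0)\neq0$.

In the latter case, $f(e^\zeta)$ extends holomorphically to a left half-plane. It equals $P(0)e^{r_0\zeta}(1+o(1))$ as $\operatorname{Re}\zeta\to-\infty$, uniformly in $\operatorname{Im}\zeta$. For semialgebraic functions, this expansion is Puiseux's theorem.

We first work in logarithmic coordinates. In Lemmas 1–3, $\gamma_1,\dots,\gamma_k$ are any vectors that span $\mathbb R^n$, and

$$\mu_t(z)=e^{\langle\gamma_t,z\rangle},\qquad M(z)=\sum_{t=1}^k\big(\mu_t(z)+\mu_t(z)^{-1}\big).$$

For real $z$, we have $\log M(z)\ge\max_t|\langle\gamma_t,z\rangle|$, so $M$ is coercive. The first lemma is a form of Khovanskii's bound for complex solutions with small arguments.

LEMMA 1. *Consider $n+1$ equations in $(z,\lambda)\in\mathbb C^n\times\mathbb C$, each a polynomial of degree at most $k+8$ in $\mu_1(z),\dots,\mu_k(z),\lambda$. At most $B$ solutions have a nonsingular Jacobian and satisfy $|\operatorname{Im}\langle\gamma_t,z\rangle|<\pi/2$ for all $t$.*

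*Proof.* Separating real and imaginary parts gives $2n+2\le2k+2$ equations of degree at most $2k+16$, of the type in (F1) with $p=k$. The real Jacobian determinant is the squared modulus of the complex one. Since $(2k+2)(2k+16)+k+1\le(2k+16)^2$, the bound in (F1) is at most $(2k+16)^{2k+2}(2k+16)^{4k}2^{2k^2}=B$. □

The next lemma is the main step. It says that where a quadratic function of the monomials is small, either some monomial is very small or very large, or the logarithmic gradient is large. We follow a curve on which a weighted gradient norm is least on each level set, in the manner of D'Acunto and Kurdyka (2005). Gabrielov (1995) likewise combines polar curves with a count of complex solutions. Our curve may run to infinity in the $z$-coordinates, where there is no local multiplicity to count. We therefore continue it analytically around the zero level, and show that slow growth would produce too many solutions in the strip of Lemma 1.

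LEMMA 2. *Let $F(z)$ be a real polynomial of degree at most two in $\mu_1(z),\dots,\mu_k(z)$. There is a $\tau_0>0$ such that every $z\in\mathbb R^n$ with $0<F(z)<\tau_0$ satisfies*

$$\Psi(z)\equiv M(z)\big(1+\|\nabla\log F(z)\|^2\big)\ \ge\ F(z)^{-1/(13B)}. \tag{5}$$

*Proof.* We may assume that $F$ takes arbitrarily small positive values. Its range is an interval, so it takes all sufficiently small positive values.

*Step I: Choice of a curve.* Put $H=F^2+\sum_j(\partial_jF)^2$. On $\{F>0\}\times\mathbb R$, define

$$T(z,\lambda)=\nabla\log(MH)(z)-\lambda\nabla F(z)\in\mathbb R^n.$$

By Sard's theorem, there are arbitrarily small $v\in\mathbb R^n$ for which $-v$ is a regular value of $T$. Choose one so small that $|\langle v,z\rangle|\le\frac12\log M(z)$ for all real $z$. Let

$$G=e^{\langle v,z\rangle}MH/F^2.$$

This formula defines a single-valued holomorphic function on $\{z\in\mathbb C^n:F(z)\ne0\}$. At real points with $F>0$,

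$$M^{1/2}\big(1+\|\nabla\log F\|^2\big)\le G\le\Psi^{3/2}. \tag{6}$$

In particular, $G$ attains its minimum on each real level set $\{F=\tau\}$ with $\tau>0$ small.

The functions $F$ and $G$ are definable in the variables $e^{z_j}$. By (F2), we can choose a minimizer for which each $e^{z_j}$ is a definable function of $\tau$. Write $\tau=e^\zeta$, and denote this minimizer by $z(\zeta)$. Taking logarithms in (F2) shows that $z(\zeta)$ extends holomorphically to a left half-plane. For some $w,z^0\in\mathbb R^n$, as $\operatorname{Re}\zeta\to-\infty$,

$$z(\zeta)=w\zeta+z^0+o(1),\qquad z'(\zeta)=w+o(1). \tag{7}$$

By (F2) and the identity theorem, there are also $g>0$ and $\sigma\in\mathbb R$ such that, on a left half-plane,

$$F(z(\zeta))=e^\zeta,\qquad G(z(\zeta))=g\,e^{-\sigma\zeta}(1+o(1)). \tag{8}$$

Differentiating the first identity gives

$$\langle\nabla\log F(z(\zeta)),z'(\zeta)\rangle=1. \tag{9}$$

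*Step II: Growth along the curve.* We claim that

$$|\langle\gamma_t,w\rangle|\le2\sigma\quad\forall t,\qquad\text{and}\qquad\sigma>0. \tag{10}$$

The first assertion follows from $G\ge M^{1/2}$, (7) and (8), on letting $\zeta\to-\infty$ through real values. It implies that $\sigma\ge0$. If $\sigma=0$, it also implies that $w=0$, so $z'(\zeta)\to0$. Then (9) forces $\|\nabla\log F\|\to\infty$, and (6) gives $G\to\infty$. This contradicts (8) with $\sigma=0$.

*Step III: A nonsingular system.* Let $\zeta$ be real and sufficiently negative. By (9), $\nabla F(z(\zeta))\neq0$. The point $z(\zeta)$ minimizes $\log(MH)+\langle v,z\rangle$ on its level set. Hence there is a unique multiplier $\lambda(\zeta)$ such that $(z(\zeta),\lambda(\zeta))$ solves

$$W(z)\,\big(T(z,\lambda)+v\big)=0,\qquad F(z)=e^\zeta, \tag{11}$$

where $W=\mu_1\cdots\mu_kMH$. The function $W$ is a polynomial of degree at most $k+5$ in the $\mu_t$. Differentiation in $z$ does not raise such degrees, and

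$$W\,(T+v)=\nabla W+W\Big(v-\sum_t\gamma_t-\lambda\nabla F\Big).$$

With this expression, (11) is a system of the form in Lemma 1. The multiplier is a definable function of $\tau$, so $\lambda(\zeta)$ also extends holomorphically to a left half-plane.

For real $\zeta$, the derivative of $T$ at $(z(\zeta),\lambda(\zeta))$ has rank $n$, because $-v$ is a regular value. Its kernel is therefore spanned by $(z'(\zeta),\lambda'(\zeta))$. By (9), the derivative of $F$ does not vanish on this vector. Since $W>0$, the Jacobian of (11) with respect to $(z,\lambda)$ is nonsingular.

The Jacobian determinant along the curve is a definable function of $\tau$, and we have just seen that it is nonzero. By (F2), its continuation has no zeros in some left half-plane. Thus $(z(\zeta),\lambda(\zeta))$ is a nonsingular solution of (11) for every complex $\zeta$ with sufficiently negative real part.

*Step IV: Counting.* Suppose that $\sigma<1/(8B)$. For large real $L$, put

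$$\zeta_p=-L+2\pi\mathrm{i}p,\qquad p=0,1,\dots,B.$$

Since $e^{\zeta_p}=e^{-L}$, the points $(z(\zeta_p),\lambda(\zeta_p))$ are nonsingular solutions of one and the same system (11). By (7) and (10),

$$|\operatorname{Im}\langle\gamma_t,z(\zeta_p)\rangle|\le4\pi B\sigma+o(1)<\pi/2.$$

By (8), $G(z(\zeta_p))/(ge^{\sigma L})\to e^{-2\pi\mathrm ip\sigma}$ as $L\to\infty$. These limits are pairwise distinct, because $0<B\sigma<1$. The $B+1$ points are therefore distinct for large $L$, contrary to Lemma 1.

Consequently, $\sigma\ge1/(8B)$. As the curve minimizes $G$ on each level set, $G\ge(g/2)F^{-1/(8B)}$ at all real points where $F$ is positive and small enough. By (6), $\Psi\ge cF^{-1/(12B)}$ at these points. This gives (5) when $\tau_0$ is small. □

We pass to distances by a standard argument based on the variational principle of Ekeland (1974).

LEMMA 3. *Let $\Phi(z)=\sum_i\max\{0,L_i(z)\}^2$, where the finitely many $L_i$ are real affine functions of $\mu_1(z),\dots,\mu_k(z)$. Put $\omega=1/(40B)$. There is a $\tau_1>0$ such that, whenever $z\in\mathbb R^n$ satisfies*

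$$0<\Phi(z)<\tau_1\quad\text{and}\quad M(z)\le\Phi(z)^{-\omega},$$

*there is a $z^*\in\mathbb R^n$ with $\Phi(z^*)=0$ and $\|z^*-z\|\le\Phi(z)^\omega/\omega$.*

*Proof.* Let $z^*$ minimize the continuous coercive function $y\mapsto\Phi(y)^\omega+\omega\|y-z\|$. Comparison with $y=z$ gives the distance estimate, and also $\Phi(z^*)\le\Phi(z)$. If $\tau_1<1$ is small, the distance estimate implies that

$$M(z^*)\le2M(z).$$

Suppose that $\Phi(z^*)>0$. Then $M(z^*)\le2\Phi(z^*)^{-\omega}$. Since $\Phi$ is continuously differentiable, minimality gives $\|\nabla(\Phi^\omega)(z^*)\|\le\omega$, that is,

$$\|\nabla\log\Phi(z^*)\|\le\Phi(z^*)^{-\omega}.$$

At $z^*$, the value and gradient of $\Phi$ agree with those of $F=\sum_{i\in I}L_i^2$, where $I=\{i:L_i(z^*)>0\}$. There are finitely many possible sets $I$, so we may take $\tau_1$ below all the corresponding thresholds in Lemma 2. That lemma yields

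$$\Phi(z^*)^{-1/(13B)}\le4\,\Phi(z^*)^{-3/(40B)}.$$

Since $1/13>3/40$, this is impossible when $\tau_1$ is small enough. Hence $\Phi(z^*)=0$. □

Lemma 3 requires that no monomial be too small. We meet this requirement by setting the smallest variables to zero, one block at a gap in their magnitudes.

THEOREM 1 (Error bound). *Suppose that the feasible set $S$ of PP($\Omega$) is nonempty, and let $\kappa=K^{n_0+1}R$ as in (4). Then there is a constant $C$, depending on the problem, such that $d(x,S)^\kappa\le C\,r(x)$ for all $x\in\Omega$.*

*Proof.* Taking $(x_j/u_j)^{a_j}$ as the new variables leaves $k$, $N_0$ and the $\rho_j$ unchanged, and changes $d$ by a bounded factor. We may therefore assume that $a_j=u_j=1$ for all $j$. Then $d$ is the maximum-norm distance, every positive exponent of $x_j$ lies in $[1,\rho_j]$, and $r$ is Lipschitz on $\Omega$.

Let $\varepsilon=d(x,S)$. By compactness, $r$ has a positive lower bound on each set $\{x\in\Omega:d(x,S)\ge\varepsilon_0\}$ with $\varepsilon_0>0$. It suffices to show that $r(x)\le\varepsilon^\kappa$ is impossible when $\varepsilon>0$ is below a threshold independent of $x$. Assume that this inequality holds.

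Number the variables so that $N_0=\{1,\dots,n_0\}$ and $x_1\ge\dots\ge x_{n_0}$. Define

$$\kappa_0=1,\qquad\kappa_j=K\rho_j\kappa_{j-1}\quad(j=1,\dots,n_0),$$

so that $K\kappa_{n_0}=\kappa$. Let $p\in\{0,\dots,n_0\}$ be the largest index such that

$$x_j\ge\varepsilon^{K\kappa_{j-1}}\quad\text{for }j=1,\dots,p. \tag{12}$$

Then $x_j<\varepsilon^{K\kappa_p}$ for $p<j\le n_0$. Let $\tilde x\in\Omega$ be obtained by setting these coordinates to zero. We have

$$d(x,\tilde x)\le\varepsilon^{K\kappa_p}\le\varepsilon^3,\qquad0<r(\tilde x)\le C\varepsilon^{K\kappa_p}. \tag{13}$$

Positivity holds because $d(x,\tilde x)<d(x,S)$. For small $\varepsilon$, (13) excludes $\tilde x=0$, since $r(0)$ would then be a fixed positive number.

Restrict the problem to the face on which the deleted variables are zero. Let $z$ be the vector of logarithms of the remaining coordinates of $\tilde x$. The surviving monomials include each remaining variable, so their exponent vectors span the corresponding space. Repeat one of them, if necessary, so that there are $k$.

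Form $\Phi$ from the restricted constraints and the bounds on the remaining variables. Its zeros correspond to points of $S$, and $\Phi(z)=r(\tilde x)^2$. Since $2K\omega=3$, (13) gives

$$\Phi(z)^\omega\le C\varepsilon^{3\kappa_p}. \tag{14}$$

The variables outside $N_0$ are bounded away from zero. By (12), each surviving monomial at $\tilde x$ is at most 1 and at least

$$c\prod_{j=1}^px_j^{\rho_j}\ge c\,\varepsilon^{\kappa_1+\dots+\kappa_p}\ge c\,\varepsilon^{2\kappa_p}.$$

Hence $M(z)\Phi(z)^\omega\le C\varepsilon^{\kappa_p}\le1$ for small $\varepsilon$, and Lemma 3 applies.

The exponential function is 1-Lipschitz on $(-\infty,0]$, so Lemma 3 and (14) give $d(\tilde x,S)\le C\varepsilon^3$. Together with (13), this yields $\varepsilon\le C\varepsilon^3$, which is false for small $\varepsilon$. There are finitely many orderings and faces, so all constants and thresholds can be chosen independently of $x$. □

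COROLLARY 1. *Let PP($\Omega$) be feasible, with optimal value $\nu$ and optimal set $S^*$. Then, for all $x\in\Omega$,*

$$\phi_0(x)\ge\nu-C\,r(x)^{1/\kappa},\qquad d(x,S^*)^\kappa\le C\big(r(x)+\max\{0,\phi_0(x)-\nu\}\big).$$

*Proof.* The first inequality follows from Theorem 1 and the Lipschitz property of $\phi_0$ with respect to $d$. For the second, add the constraint $\phi_0(x)\le\nu$, which introduces no new monomial. □

## 3. A rate of convergence for the branch-and-bound algorithm

We first recall the method of Sherali (1998). It applies without change to real exponents, and we assume that its linear programs are solved exactly.

**Relaxations.** Consider a node $\Omega'=\prod_j[\ell'_j,u'_j]$ with widths $h_j=u_j'-\ell_j'$. Suppose that a factor $x_j^\gamma$ has an exponent with fractional part $f>0$. Let $A$ be the chord of $x_j^f$ over $[\ell_j',u_j']$. Let $A+\Delta$ be the parallel tangent, and let $\bar x_j$ be its point of contact.

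In a term with a positive coefficient, the factor is replaced by $x_j^{\lfloor\gamma\rfloor}A(x_j)$. In a term with a negative coefficient, it is replaced by $x_j^{\lfloor\gamma\rfloor}(A(x_j)+\Delta)$. Integer powers are kept. Each term thus gives a polynomial $P_{it}$ with $P_{it}(x)\le\alpha_{it}x^{\gamma_t}$ on $\Omega'$. Let $\delta$ be the largest degree of these polynomials.

The linear program LP($\Omega'$) minimizes $\sum_t\Lambda(P_{0t})$ over the linear functionals $\Lambda$ on polynomials of degree at most $\delta$ such that

- $\Lambda(1)=1$ and $\sum_t\Lambda(P_{it})\le\beta_i$ for $i=1,\dots,m$;
- $\Lambda$ is nonnegative on every product of $\delta$ bound factors $x_j-\ell'_j$ and $u_j'-x_j$, with repetitions allowed.

The two bound factors of a variable sum to a positive constant, so $\Lambda$ is nonnegative on shorter products as well. We call this the *basic relaxation*. Other valid product constraints may be added to it.

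**Branching rules.** For an optimal $\Lambda$, put $\hat x_j=\Lambda(x_j)$, so that $\hat x\in\Omega'$. The *discrepancy* of the node is

$$\eta=\max_{i,t:\ \alpha_{it}\ne0}\{\alpha_{it}\hat x^{\gamma_t}-\Lambda(P_{it})\}. \tag{15}$$

Let $J$ be the set of variables in a term that attains this maximum.

*Rule (A).* Choose $p\in J$ with the largest $h_p$, and bisect its interval.

*Rule (B).* Choose $p$ in the same way. Split at $\bar x_p$ if the exponent of $x_p$ in the term is not an integer, and bisect otherwise. (A variant also bisects whenever the coefficient is positive. Our results cover both versions.)

*Rule (C).* If the factor of $x_j$ in the term does not use a tangent, let $\theta_j$ be the distance from $\hat x_j$ to the nearer endpoint, and take $\hat x_j$ as the splitting point. If it does, let $\theta_j$ be the larger of this distance and $|\hat x_j-\bar x_j|$, and take $\bar x_j$ as the splitting point. Branch on a $p\in J$ that maximizes $h_p\theta_p$.

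Each stage partitions an active node with the least LP value $LB$. Feasible points $\hat x$ update the incumbent, and nodes whose value is at least the incumbent value are fathomed. A selected node therefore has $LB\le\nu$. It also has $\eta>0$: otherwise $\hat x$ would be feasible with $\phi_0(\hat x)\le LB$, and the node would have been fathomed.

The next lemma rests on a quantitative form of the exactness of RLT at the variable bounds (Sherali and Tuncbilek, 1992).

LEMMA 4. *The discrepancies of all nodes are bounded above by a constant. If a node with discrepancy $\eta>0$ is partitioned by Rule (A), (B) or (C), then both new intervals have length at least $c\,\eta^{2/a}$.*

*Proof.* First, there is a $c_0\in(0,\frac12]$ such that, for all intervals and all fractional parts in the problem,

$$\min\{\bar x_j-\ell_j',\,u_j'-\bar x_j\}\ge c_0h_j. \tag{16}$$

Indeed, for fixed $f$, the ratio $(\bar x_j-\ell_j')/h_j$ is a continuous function of $\ell_j'/u_j'\in[0,1)$ with values in $(0,1)$. By Taylor's theorem, it tends to $\frac12$ as $\ell_j'/u_j'\to1$.

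Consider the term selected in (15). For $j\in J$, write $\gamma$ for the exponent of $x_j$, and put $\delta_j=\lceil\gamma\rceil$ and $\xi_j=(x_j-\ell'_j)/h_j$. The polynomial that replaces $x_j^\gamma$ is a product of $\delta_j$ affine functions, each nonnegative and increasing on the interval. It therefore has a Bernstein expansion

$$\sum_{l=0}^{\delta_j}g_{jl}\binom{\delta_j}{l}\xi_j^{\,l}(1-\xi_j)^{\delta_j-l},$$

whose coefficients lie between its endpoint values $g_{j0}$ and $g_{j\delta_j}$. Since $0\le\Delta\le(u_j')^f-(\ell_j')^f$, the numbers $g_{jl}$ and $\hat x_j^\gamma$ lie in an interval of length

$$2\big((u_j')^\gamma-(\ell_j')^\gamma\big)\le Ch_j^a. \tag{17}$$

Apply $\Lambda$ to the products, over $j\in J$, of these Bernstein basis polynomials. The resulting numbers are nonnegative and sum to one. They define a random index vector $(I_j)_{j\in J}$ with

$$\mathbb E I_j=\delta_j(\hat x_j-\ell_j')/h_j,\qquad\Lambda(P_{it})=\alpha_{it}\,\mathbb E\prod_{j\in J}g_{jI_j}.$$

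All the factors are uniformly bounded, so

$$\eta\le C\max_{j\in J}E_j,\qquad\text{where}\quad E_j=\mathbb E\big|g_{jI_j}-\hat x_j^{\gamma_{tj}}\big|\le Ch_j^a. \tag{18}$$

This shows that $\eta$ is bounded above.

*Rules (A) and (B).* By (18), $h_p\ge c\eta^{1/a}$. The claim follows from (16) and the boundedness of $\eta$.

*Rule (C).* We show that $E_j\le C\theta_j^a$ for each $j\in J$. If a tangent is used, then (16) and the triangle inequality give $\theta_j\ge c_0h_j/2$, and (18) suffices.

Otherwise the replacing polynomial is exact at both endpoints. Suppose that $\theta_j=\hat x_j-\ell_j'$, the other case being symmetric. Then $g_{j0}=(\ell_j')^\gamma$ and $\Pr(I_j\ne0)\le\delta_j\theta_j/h_j$. Using (17), $\theta_j\le h_j$ and $a\le1$, we get

$$E_j\le C\theta_j^a+C(\theta_j/h_j)h_j^a\le C\theta_j^a.$$

By (18), some $j\in J$ thus has $\theta_j\ge c\eta^{1/a}$. Since $h_p\theta_p\ge h_j\theta_j\ge\theta_j^2$ and $h_p$ is bounded, $\theta_p\ge c\eta^{2/a}$. For either kind of splitting point, both new intervals have length at least $c_0\theta_p$. □

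THEOREM 2 (Rate of convergence). *Let PP($\Omega$) be feasible, and run the algorithm with Rule (A), (B) or (C), using the basic relaxation or any valid strengthening of it. There is a constant $C$, depending on the problem, with the following property. If $s\ge1$ partitions are performed, then one of the $s$ selected nodes satisfies*

$$0\le\nu-LB\le C\,s^{-a/(2n\kappa)}\qquad\text{and}\qquad d(\hat x,S^*)\le C\,s^{-a/(2n\kappa)}.$$

*Proof.* Let $\eta>0$ be the least discrepancy among the selected nodes. The $s+1$ leaves of the tree, including the fathomed ones, have disjoint interiors. Each side of a leaf is either a side of $\Omega$ or was created by a partition. By Lemma 4, every leaf has volume at least $c\eta^{2n/a}$. Hence $\eta\le Cs^{-a/(2n)}$.

At a node with this discrepancy, (15) gives

$$\phi_i(\hat x)\le\beta_i+k\eta\quad(i=1,\dots,m),\qquad\phi_0(\hat x)\le LB+k\eta\le\nu+k\eta.$$

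Corollary 1 now yields $\nu-LB\le C\eta^{1/\kappa}$ and $d(\hat x,S^*)\le C\eta^{1/\kappa}$. □

REMARK 1. Say that a tree has *accuracy* $\varepsilon$ if all its leaves have LP value greater than $\nu-\varepsilon$. Fathomed leaves have value at least $\nu$. By Theorem 2, the algorithm reaches accuracy $\varepsilon$ within $O(\varepsilon^{-2n\kappa/a})$ partitions. We make no claim about the incumbent, since the points $\hat x$ need not be feasible.

## 4. Illustrative examples

**The dependence on $R$ is sharp.** We adapt a standard chain example (see Kollár, 1999). Given any $0<a_j\le b_j$, minimize $-x_1^{a_1}$ over $[0,1]^n$ subject to

$$x_j^{b_j}\le x_{j+1}^{a_{j+1}}\quad(j<n),\qquad x_n^{b_n}\le0.$$

Here $k\le2n$ and $S=\{0\}$. For $0<\varepsilon<1$, define $x(\varepsilon)$ by

$$x_j(\varepsilon)^{a_j}=\varepsilon^{\rho_1\cdots\rho_{j-1}}. \tag{19}$$

Then $d(x(\varepsilon),S)=\varepsilon$ and $r(x(\varepsilon))=\varepsilon^R$. No order smaller than $R$ is possible.

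The factor in front of $R$ must also be at least exponential in $k$ in the worst case. On $[1,2]^n$, consider $(x_j-1)^2\le x_{j+1}-1$ for $j<n$, together with $(x_n-1)^2\le0$. Here $R=1$ and $k=2n$. The points $x_j=1+\varepsilon^{2^{j-1}}$ show that the order is at least $2^{k/2}$.

**Lower bounds for the algorithm.** Let $n\ge3$ and $p=n-2$. For variables $x_1,\dots,x_p,v,w\in[0,1]$, consider

$$\text{Minimize}\ \big\{-x_1^{a_1}:\ x_j^{b_j}\le x_{j+1}^{a_{j+1}}\ (j<p),\quad x_p^{b_p}+\psi(v,w)\le0\big\}. \tag{20}$$

Both choices of $\psi$ below are nonnegative on $[0,1]^2$ and vanish at the origin. In both cases $\nu=0$ and $k\le2n+1$.

THEOREM 3 (Lower bounds). *Apply the basic relaxation to (20), and let $\varepsilon>0$ be sufficiently small.*

*(i) If $\psi=v^2-2vw+w^2$, then every tree of accuracy $\varepsilon$ obtained by splitting coordinate intervals has at least $c\,\varepsilon^{-R/8}$ leaves, whatever the branching rule.*

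*(ii) If $\psi=2vw^a-v^2w^a$, where $0<a<1$ and $a\le\min_{j\le p}a_j$, then every tree of accuracy $\varepsilon$ generated by Rule (A) or (B) has at least $c\,\varepsilon^{-R/(2a)}$ leaves.*

*Proof.* Define $x_1(\varepsilon),\dots,x_p(\varepsilon)$ by (19), and put $\tau=x_p(\varepsilon)^{b_p}=\varepsilon^{\rho_1\cdots\rho_p}$.

*Case (i).* Here $\tau=\varepsilon^{R/4}$. Suppose that some $\hat v\in[0,1]$ is at distance at least $\delta\sqrt\tau$ from 0, from 1, and from every point at which $v$ has been split. On a leaf containing $y=(x(\varepsilon),\hat v,\hat v)$, define

$$\Lambda(P)=P(y)-\tfrac{\tau}{2}\,\partial_v^2P(y).$$

If $P$ is a product of $\delta$ bound factors, then each factor involving $v$ is at least $\delta\sqrt\tau$ at $y$. Hence $|\partial_v^2P(y)|\le P(y)/\tau$, and so $\Lambda(P)\ge0$.

Moreover, $\Lambda(\psi)=-\tau$, and $\Lambda$ is evaluation at $y$ on polynomials that do not involve $v$. Thus $\Lambda$ is feasible with value at most $-\varepsilon$, contrary to the accuracy of the tree. The splitting points must therefore divide $[0,1]$ into intervals shorter than $2\delta\sqrt\tau$. This requires at least $1/(2\delta\sqrt\tau)$ leaves.

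*Case (ii).* Here $\tau=\varepsilon^{R/2}$. Every term that contains $w$ also contains $v$, so $w$ is split only when $h_w\ge h_v$. By (16) and induction, $h_w\ge c_0h_v$ at every node.

Consider a leaf containing $y=(x(\varepsilon),\hat v,0)$, where $\frac12\le\hat v\le1$. Its $w$-interval is $[0,h_w]$. At $w=0$, the chord of $w^a$ vanishes and the tangent equals $c_1h_w^a$, where $c_1=(1-a)a^{a/(1-a)}$. The relaxed form of $\psi$ is therefore at most $-c_1h_w^a/4$ at $y$.

If $c_1h_w^a/4\ge\tau$, evaluation at $y$ would be feasible with value at most $-\varepsilon$. Every such leaf consequently has $h_v\le h_w/c_0\le C\tau^{1/a}$. At least $c\,\tau^{-1/a}$ leaves are needed to cover all the values of $\hat v$. □

REMARK 2. Fix $n\ge3$ and a bound of at least $2n+1$ on the number of monomials, and let $R\ge4$. For the basic relaxation with Rule (A) or (B), the worst-case power of $1/\varepsilon$ in the number of partitions is $\Theta(R/a)$, with constants depending only on these two fixed numbers. The upper bound is Theorem 2. The lower bound is Theorem 3(i) when $a=1$, and Theorem 3(ii) when $a<1$. For Rule (C), we have shown only that this power lies between $R/8$ and $O(R/a)$.

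**Two statements that do depend on the denominator.** For a positive integer $q$, consider

$$\text{Minimize}\ \big\{x_1:\ x_1^2x_2-x_1^{2+1/q}\le0,\ \ x\in[0,1]^2\big\}. \tag{21}$$

Here $k=4$ and $R\le3$. Theorem 1 and Corollary 1 therefore hold with one order for all $q$.

First, consider the curve on which $x_1^{1/q}=2qx_2/(2q+1)$, with $x_2>0$. Along it,

$$r=\frac{x_1^2x_2}{2q+1},\qquad\partial_1r=0,\qquad\partial_2r=x_1^2.$$

As $x_2\to0$, the quantities $r^2$ and $\|\nabla(r^2)\|$ have exact orders $x_2^{4q+2}$ and $x_2^{4q+1}$. A gradient inequality $\|\nabla(r^2)\|\ge c\,(r^2)^{1-1/N}$ near the origin thus requires $N\ge4q+2$.

Second, require the variables in (21) to be positive. The constraint becomes $x_2\le x_1^{1/q}$, and every minimizing sequence converges to the origin. The feasible point $(\varepsilon,\varepsilon^{1/q})$ is $\varepsilon$-optimal, but its distance from the origin is $\varepsilon^{1/q}$. On the closure of the positive feasible set, an error bound for the optimal set must therefore have order at least $q$. On the closed box, the whole edge $x_1=0$ is optimal, and the same point is only $\varepsilon$ away from it. The proof of Theorem 1 uses exactly this freedom to move onto a face.

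## 5. Summary and extensions

For feasible programs with nonnegative exponents on a compact box in the nonnegative orthant, we have obtained an error bound of order $K^{n_0+1}R$. This order is independent of the number of constraints and of the arithmetic nature of the exponents. It gives an order of convergence for Sherali's method that is likewise free of denominators. For two of his three branching rules, with the basic relaxation, the dependence on the exponents is sharp.

Three questions remain open.

1. The worst-case factor in front of $R$ lies between $2^{\Omega(k)}$, with $n$ allowed to grow, and $2^{O(nk^2)}$. The upper bound uses Khovanskii's theorem only through Lemma 1, so a better count there would improve it directly. We do not know whether a polynomial in $k$ suffices when $n$ is fixed.
2. Our argument gives no estimate of the multiplicative constants, which may depend on the exponents and hence on their denominators. A bound on running time in terms of input length would need such estimates.
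3. It is not known whether Rule (C) avoids the factor $1/a$ that Rules (A) and (B) incur.
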